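# Which kernels admit fast Gaussian processes, and at what statistical cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process (GP) regression on $N$ points can be done exactly in nearly linear time by pairing a digital net with a digitally-shift-invariant (DSI) kernel, or a lattice with a shift-invariant kernel. The first kind of kernel is discontinuous and the second is periodic. We ask whether these defects can be avoided, and how much accuracy they cost. Assuming the strong exponential time hypothesis, we classify the efficiently computable product kernels $\prod_j[1+\eta_j\mathcal K(x_j,x_j')]$ on base-2 digital nets. If $\mathcal K$ is DSI, or sees only one parity of the digits, noise-free fitting takes $\mathcal O(N\log N+Nd)$ operations. For every other $\mathcal K$ and suitable weights, neither term of the likelihood can be computed to inverse polynomial accuracy in time $\mathcal O(N^{2-\varepsilon})$ on all nets of dimension $\mathcal O_\varepsilon(\log N)$. On lattices of polylogarithmic dimension, every non-periodic Hölder continuous $\mathcal K$ is hard for high-accuracy linear solves. We then prove, unconditionally, that a new design limits the statistical cost of fast inference to constant factors. It consists of randomly shifted nets of decreasing sizes, does not depend on the kernel, and permits exact fitting in $\mathcal O(N\log^5N+dN\log^3N)$ operations. For each DSI kernel, with probability $1-\delta$, its integrated posterior variance is at most $1+\delta$ times that of the best $c\delta^4N$ linear measurements, where $c$ is an absolute constant. In fixed dimension, the resulting discontinuous surrogate attains the optimal order of mean squared error for product Matérn priors of half-integer smoothness.

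## 1. Introduction

Gaussian processes are the standard surrogate for expensive computer experiments [23]. Fitting one to $N$ runs requires the inverse and determinant of an $N\times N$ Gram matrix. When the runs can be designed, this cost can be reduced without approximation. A shifted lattice with a shift-invariant (SI) kernel, or a digitally-shifted net with a DSI kernel, gives a Gram matrix that a fast transform diagonalizes. These pairings go back to [28, 29] and are used in Bayesian cubature [17] and for random PDEs [19]. Sorokin, Robbe, Liu, Mak and Hickernell [25] recently extended them to multitask GPs, with a different shift and sample size for each task.

As [25] points out, both pairings restrict the kernel. SI kernels are periodic, and DSI kernels are discontinuous. The squared exponential and Matérn kernels of everyday practice belong to neither class. It is natural to hope for a third pairing, possibly with a quite different algorithm. There are encouraging signs: standard product kernels are fast on sparse grids [22], and product Matérn matrices admit fast multiplication in low dimension [21]. Quadratic lower bounds are known for kernel methods on arbitrary points [1, 2], but those reductions place each point freely. They do not apply to a net or lattice, whose $N$ points are determined by $\log_2N$ generators and a shift.

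A second concern is accuracy. A single lattice attains only half the optimal worst-case $L^2$ convergence rate [7]. Optimal exponents can be recovered in Korobov spaces by subsampling [4] or by using many shifts [8, 13]. The optimal order is known for fixed dimension and mixed smoothness through an explicit construction [20], and for general kernels through designs adapted to the kernel [12]. These results do not give a fast exact posterior on one design that works for every kernel in a class.

In this work we address both questions. Theorem 3.3 classifies the fast product kernels on digital nets, and Theorem 3.6 rules out non-periodic Hölder kernels on lattices; see Table 1. Thus, under a standard complexity hypothesis, the dilemma between periodicity and discontinuity is forced on any algorithm that handles all nets or all lattices. Theorem 4.2 and Corollary 4.3 show that one can accept discontinuity without losing the optimal order of accuracy. The design that achieves this uses the two freedoms introduced in [25], different shifts and different sizes, within a single task.

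| design | univariate kernel $\mathcal K$ | noise-free fitting |
|---|---|---|
| digital net | DSI, or sees one parity | $\mathcal O(N\log N+Nd)$ |
| digital net | any other | no $\mathcal O(N^{2-\varepsilon})$ algorithm |
| lattice | SI | $\mathcal O(N\log N+Nd)$ |
| lattice | Hölder, not periodic | no $\mathcal O(N^{2-\varepsilon})$ algorithm |

*Table 1. Cost of fitting the product kernel (2.2). The lower bounds assume SETH. They are worst-case over the generators and weights, with the dimension and accuracy given in Definition 2.3.*

## 2. Background & Preliminaries

### 2.1. Gaussian Processes

A kernel is a symmetric positive semidefinite function. Let $f\sim\mathrm{GP}(0,K)$ on $[0,1]^d$ be observed without noise at $N$ design points. Write $\boldsymbol y$ for the data and $\mathsf K$ for the Gram matrix. The posterior mean is determined by $\mathsf K^{-1}\boldsymbol y$, and hyperparameters are fitted by minimizing

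$$\boldsymbol y^\top\mathsf K^{-1}\boldsymbol y+\log|\mathsf K|. \tag{2.1}$$

Following [25], we consider the product form

$$K(\boldsymbol x,\boldsymbol x')=\prod_{j=1}^d\big[1+\eta_j\mathcal K(x_j,x_j')\big],\qquad \eta_j>0. \tag{2.2}$$

Our lower bounds use equal factors, $K=\prod_jq(x_j,x_j')$. The correlation function of $q$ is

$$\rho(x,x')=\frac{q(x,x')}{\sqrt{q(x,x)\,q(x',x')}}.$$

We write $\mathsf K=\mathsf D\mathsf C\mathsf D$, where $\mathsf D$ is the diagonal matrix of prior standard deviations. Each entry of $\mathsf C$ is a product of $d$ values of $\rho$.

### 2.2. Fast Gaussian Processes

Let $\mathbb D$ be the dyadic rationals in $[0,1)$. They form a group under $\oplus$, the exclusive or of binary digits, which we apply to vectors coordinatewise.

**Definition 2.1 (Designs and kernels).** Let $N=2^m$. A *digital net* with generators $\boldsymbol g_0,\dots,\boldsymbol g_{m-1}$ and shift $\boldsymbol\Delta$ consists of the points $\boldsymbol\Delta\oplus\bigoplus_pi_p\boldsymbol g_p$ for $i\in\mathbb F_2^m$. A *lattice* with generating vector $\boldsymbol g\in\mathbb N^d$ consists of the points $(i\boldsymbol g/N+\boldsymbol\Delta)\bmod1$ for $0\le i<N$. A kernel is *DSI* if it is a function of $\boldsymbol x\oplus\boldsymbol x'$, and *SI* if it is a function of $(\boldsymbol x-\boldsymbol x')\bmod 1$.

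On a union of $T$ shifts of an $n$-point net, Walsh–Hadamard transforms reduce a DSI Gram matrix to $n$ blocks of size $T\times T$. This gives the following result, in which a kernel evaluation costs $\mathcal O(d)$.

**Theorem 2.2 (Fast GP computations [25, Section 3.4]).** *On such a design, if $K$ is DSI and $\mathsf K$ is nonsingular, then $\mathsf K^{-1}\boldsymbol y$ and $|\mathsf K|$ can be computed exactly in $\mathcal O(T^2n(\log n+d)+T^3n)$ operations.*

### 2.3. Complexity Assumptions

The strong exponential time hypothesis (SETH) [14] states that for every $\varepsilon>0$ there is a width $w$ such that no randomized algorithm decides $w$-SAT on $n$ variables in time $\mathcal O(2^{(1-\varepsilon)n})$. The sparsification lemma [15] states that, for fixed $w$ and $\varepsilon$, such a formula is a disjunction of at most $2^{\varepsilon n}$ formulas of width $w$ with $\mathcal O(n)$ clauses each. These can be found in time $2^{\varepsilon n}\mathrm{poly}(n)$.

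Throughout Section 3, we assume that kernel values at dyadic rationals can be computed to $b$ bits in time polynomial in $b$ and the length of the arguments.

**Definition 2.3 (Hard kernels).** The kernel $q$ is *hard on nets* if for every $\varepsilon>0$ there is a $C$ with the following property. Neither term of (2.1) can be computed to within $N^{-C}$, by a randomized algorithm in time $\mathcal O(N^{2-\varepsilon})$, for all digital nets of dimension $d\le C\log N$.

It is *hard on lattices* if the same holds for computing $\mathsf K^{-1}\boldsymbol y$ to within $2^{-(\log N)^C}$ on all lattices of dimension $d\le(\log N)^C$.

In both cases $\boldsymbol y\in[-1,1]^N$, input numbers have as many bits as the output, and the algorithm is promised that $\|\mathsf C-\mathsf I\|\le1/2$.

The promise means that hardness is not caused by ill-conditioning of the correlation matrix.

## 3. Classification of Fast Kernels

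### 3.1. Lower Bound on Digital Nets

To motivate the argument, consider the squared exponential kernel on $\{0,\frac14,\frac12,\frac34\}$. Write $x=(3-2s_1-s_2)/8$ with signs $s_1,s_2$. Then $\log\rho(x,x')$ contains a multiple of $s_1s_2'$, which couples two *different* digits. A DSI kernel has no such term. Since the generators can make the two digits arbitrary parities of the index, this term imposes an arbitrary parity constraint on a pair of design points. We show that every departure from invariance can be used in the same way.

**Condition 3.1.** There are $x_*\in\mathbb D$ and a finite subgroup $V\subset\mathbb D$ such that $q$ is positive on $(x_*\oplus V)^2$, and $\rho(x_*\oplus x,x_*\oplus x')$, for $x,x'\in V$, is not a function of $x\oplus x'$.

**Theorem 3.2.** *Under SETH, every kernel satisfying Condition 3.1 is hard on nets.*

The proof splits the variables of a formula into two halves as in [27], and uses the block interpolation method of Curticapean [10]. The classification that follows is in the spirit of dichotomy theorems for partition functions [6].

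*Proof.* Put $v=|V|$ and $\varphi(x,x')=\log\rho(x_*\oplus x,x_*\oplus x')\le0$. Expand

$$\varphi(x,x')=\sum_{\chi,\chi'}\widehat\varphi(\chi,\chi')\,\chi(x)\chi'(x')$$

in the $\pm1$-valued characters of $V$. Let $\varphi_0<0$ be the mean of $\varphi$. Fix a clause width $w$ and a small $\varepsilon'>0$. Implied constants may depend on $q$, $w$ and $\varepsilon'$.

Our nets have $N=2^{m+1}$ points in two halves, each indexed by $\mathbb F_2^m$. A coordinate is specified by a linear map $A:\mathbb F_2^m\to V$ and a pair $\Delta,\Delta'\in V$. Point $i$ of the first half has the value $x_*\oplus Ai\oplus\Delta$, and point $j$ of the second has the value $x_*\oplus Aj\oplus\Delta'$. Any list of such coordinates is a digital net, whose last generator has entries $\Delta\oplus\Delta'$. We call the entry of $\mathsf C$ for these two points the *cross entry* $(i,j)$. Every coordinate multiplies every entry of $\mathsf C$ by a factor in $(0,1]$.

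*Step 1: parities.* Suppose $\widehat\varphi(\chi,\chi')=0$ for all distinct nontrivial $\chi,\chi'$. Then $\varphi(x,x')=a(x)+a(x')+h(x\oplus x')$ for some functions $a$ and $h$. Since $\varphi(x,x)=0$, the function $a$ is constant, contradicting Condition 3.1.

So fix distinct nontrivial $\chi,\chi'$ with $\beta=\widehat\varphi(\chi,\chi')\ne0$. The pair $(\chi,\chi')$ maps $V$ onto $\{\pm1\}^2$. Hence for any $u,u'\in\mathbb F_2^m$ there is a linear $A$ with $\chi(Ai)=(-1)^{u\cdot i}$ and $\chi'(Ai)=(-1)^{u'\cdot i}$.

For a sign $\sigma$, take one coordinate with this $A$ for each pair with $\chi(\Delta)\chi'(\Delta')=\sigma$. By orthogonality of characters, these coordinates add

$$\sum_{\Delta,\Delta'}\frac{1+\sigma\chi(\Delta)\chi'(\Delta')}2\,\varphi(Ai\oplus\Delta,Aj\oplus\Delta')=\frac{v^2}2\Big(\varphi_0+\sigma\beta(-1)^{u\cdot i+u'\cdot j}\Big) \tag{3.1}$$

to the logarithm of the cross entry.

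*Step 2: clauses.* Regard $(i,j)$ as an assignment to $2m$ variables. The indicator that a clause is violated equals $2^{-w}$ times a sum of $2^w$ signed parities of $(i,j)$, with terms repeated if the clause is shorter than $w$. Use (3.1) once for each term, with $\sigma$ equal to its sign times $-\operatorname{sign}\beta$. We obtain $\mathcal O(1)$ coordinates that multiply the cross entry by

$$e^{2^{w-1}v^2\varphi_0}\,z^{\mathbf 1[\text{clause violated}]},\qquad z=e^{-2^{w-1}v^2|\beta|}\in(0,1).$$

*Step 3: interpolation.* Take a formula with $M=\mathcal O(m)$ clauses. Split them into $G=\lceil M/g\rceil$ groups of size at most $g$, with the constant $g$ so large that $(g+1)^G=\mathcal O(2^{\varepsilon'm})$. Let $\nu_\gamma(i,j)$ be the number of violated clauses in group $\gamma$.

For $\boldsymbol s\in\{0,\dots,g\}^G$, include the coordinates of each clause in group $\gamma$ exactly $s_\gamma$ times. The cross entry is then a known constant times

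$$\omega_{ij}=\prod_\gamma z^{s_\gamma\nu_\gamma(i,j)}.$$

Put $F(\boldsymbol s)=\sum_{i,j}\omega_{ij}$ and $p(t)=\prod_{\nu=1}^g\frac{t-z^\nu}{1-z^\nu}=\sum_{s=0}^gp_st^s$. Then

$$\sum_{\boldsymbol s}\Big(\prod_\gamma p_{s_\gamma}\Big)F(\boldsymbol s)=\sum_{i,j}\prod_\gamma p\big(z^{\nu_\gamma(i,j)}\big)$$

is the number of satisfying assignments. The absolute values of the coefficients on the left sum to $N^{\mathcal O(1)}$. It therefore suffices to find each $F(\boldsymbol s)$ to within $N^{-B}$, for a constant $B$. The same holds for $F_2(\boldsymbol s)=\sum_{i,j}\omega_{ij}^2$, with $z^2$ in place of $z$.

*Step 4: padding.* Since $\varphi\not\equiv0$, some $e\in V$ has $\sum_x\varphi(x,x\oplus e)<0$. For $u\in\mathbb F_2^m$, take $v^2$ coordinates with $Ai=(u\cdot i)e$, one for each pair $(\Delta,\Delta')$. They multiply every cross entry by $e^{v^2\varphi_0}<1$. They multiply the entry for two points $i,i'$ of the same half by a constant less than one whenever $u\cdot i\ne u\cdot i'$.

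Let $u$ run through the columns of a generator matrix of a binary linear code of dimension $m$, length $\mathcal O(m)$ and distance $\Omega(m)$ [18]. Repeat this a sufficiently large constant number of times. Then every off-diagonal entry of $\mathsf C$ is at most $\zeta=N^{-B-4}$. The cross entries equal $\theta\omega_{ij}$ for a known $\theta$ with $N^{-\mathcal O(1)}\le\theta\le\zeta$. The dimension is still $\mathcal O(\log N)$.

*Step 5: reading off the sums.* Write $\mathsf C=\mathsf I+\mathsf E$. Let $\boldsymbol 1_1,\boldsymbol 1_2$ be the indicator vectors of the halves, and let $\mathsf C_1,\mathsf C_2$ be the diagonal blocks. Expand $\mathsf C^{-1}$ and $\log|\mathsf C|$ in powers of $\mathsf E$.

A path of length $\ell$ from one half to the other has weight at most $\theta\zeta^{\ell-1}$, and there are at most $N^{\ell+1}$ such paths. A closed path that visits both halves has weight at most $\theta^2\zeta^{\ell-2}$, and there are at most $N^\ell$ of these. Hence

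$$\Big|\boldsymbol 1_1^\top\mathsf C^{-1}\boldsymbol 1_2+\theta F(\boldsymbol s)\Big|\le2\theta N^3\zeta,$$

$$\Big|\log\frac{|\mathsf C|}{|\mathsf C_1||\mathsf C_2|}+\theta^2F_2(\boldsymbol s)\Big|\le2\theta^2N^3\zeta.$$

The diagonal entries of $\mathsf D$ lie between $N^{-\mathcal O(1)}$ and $N^{\mathcal O(1)}$, and can be computed in nearly linear time. By polarization, $F(\boldsymbol s)$ is obtained from two values of $\boldsymbol y^\top\mathsf K^{-1}\boldsymbol y$, with $\boldsymbol y$ proportional to $\mathsf D(\boldsymbol 1_1\pm\boldsymbol 1_2)$. Each half is itself a digital net, so $F_2(\boldsymbol s)$ is obtained from three log-determinants. All numbers are needed only to $\mathcal O(\log N)$ bits.

*Step 6: running time.* Suppose that, for some $\varepsilon\in(0,1)$ and every $C$, one of the two terms can be computed in time $\mathcal O(N^{2-\varepsilon})$. Sparsify a formula on $2m$ variables into $2^{\varepsilon'm}$ formulas, and apply Steps 1–5 to each. With $\varepsilon'=\varepsilon/4$, this decides $w$-SAT in time $2^{(2-\varepsilon/2)m}\mathrm{poly}(m)$ for every $w$, contradicting SETH. ∎

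### 3.2. The Classification

We say that $\mathcal K$ *sees one parity* if $\mathcal K(x,x')$ is a function of $(\chi(x),\chi(x'))$ for a single homomorphism $\chi:\mathbb D\to\{\pm1\}$. The next theorem assumes neither positivity nor continuity.

**Theorem 3.3 (Fast kernels on digital nets).** *Let $\mathcal K$ be a kernel on $\mathbb D$.*

1. *Suppose $\mathcal K$ is DSI or sees one parity. Then for all weights in (2.2), and every digital net with nonsingular $\mathsf K$, both $\mathsf K^{-1}\boldsymbol y$ and $|\mathsf K|$ can be computed exactly in $\mathcal O(N\log N+Nd)$ operations.*
2. *Otherwise there is a rational $\eta>0$ such that, under SETH, $1+\eta\mathcal K$ is hard on nets.*

*Proof.* In the first case each factor of (2.2) has a DSI correlation function. Apply Theorem 2.2 to $\mathsf C$ with $T=1$.

For the second, put $a_x=\mathcal K(x,x)$ and $b_{xy}=\mathcal K(x,y)$. The squared correlation of $1+\eta\mathcal K$ is

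$$\frac{(1+\eta b_{xy})^2}{(1+\eta a_x)(1+\eta a_y)}.$$

The zeros and poles of this rational function of $\eta$ determine the signed measure $\mu_{xy}=2\delta_{b_{xy}}-\delta_{a_x}-\delta_{a_y}$, since its total mass is zero.

Suppose $\mu_{xy}\ne\mu_{x\oplus z,y\oplus z}$ for some $x,y,z$. Then the two correlations differ for all but finitely many $\eta$. For small $\eta$, the kernel $1+\eta\mathcal K$ is positive on the subgroup generated by $x,y,z$. So Condition 3.1 holds, and Theorem 3.2 applies.

It remains to treat the case in which $\mu_{xy}$ depends only on $x\oplus y$. We have $\mu_{xy}=0$ exactly when $a_x=a_y=b_{xy}$, that is, when $\mathcal K(x,\cdot)=\mathcal K(y,\cdot)$. This is a shift-invariant equivalence relation, so its classes are the cosets of a subgroup $H$.

For $x\oplus y\notin H$, the only positive atom of $\mu_{xy}$ is at $b_{xy}$. Hence $b_{xy}$ and the unordered pair $\{a_x,a_y\}$ depend only on $x\oplus y$. If $a$ is constant, then $\mathcal K$ is DSI.

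If $a$ is not constant, then for every $u\notin H$ the pair $\{a_x,a_{x\oplus u}\}$ contains all values of $a$. So $a$ has exactly two values, and $a_x\ne a_y$ whenever $x\oplus y\notin H$. Thus $H$ has index two, and $\mathcal K$ sees one parity. ∎

**Corollary 3.4 (Continuous kernels).** *Let $q$ be a continuous kernel on $[0,1]$ with $q(x,x)>0$ that is not of the form $a(x)a(x')$. Under SETH, $q$ is hard on nets. This includes the squared exponential and Matérn kernels.*

*Proof.* Split $[0,1]$ into dyadic intervals so short that $\rho>0$ on the square of each. If $\rho\equiv1$ on all of them, then $\rho\equiv1$ everywhere, which is excluded. Take an interval on which $\rho\not\equiv1$ and rescale it to $[0,1]$.

If Condition 3.1 fails, then $D=\sqrt{2-2\rho}$ is a shift-invariant pseudometric on $\mathbb D$. Let $e_b=\sum_{a=b}^B2^{-a}$. By continuity,

$$D(0,e_b)=D(2^{-b},2^{-b}-2^{-B})\to0\qquad\text{as }B\to\infty.$$

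Since $2^{-b}=e_b\oplus e_{b+1}$, it follows that $D(0,2^{-b})=0$ for every $b$. Hence $D\equiv0$, a contradiction. ∎

The nets in Theorem 3.2 are poorly distributed. If a noise variance is part of the input, this can be repaired. A net has *strength* $s$ if every dyadic box of volume $2^{-s}$ contains the same number of points. The strength is never more than $\log_2N$.

**Proposition 3.5.** *Assume SETH and Condition 3.1, and let $q$ be bounded. The lower bound for the quadratic form holds for $\boldsymbol y^\top(\mathsf K+\xi\mathsf I)^{-1}\boldsymbol y$, with input $1\le\xi\le N^C$ and without the promise on $\mathsf C$, even on nets of strength at least $c\log N$. Here $c>0$ depends on $q$ and $\varepsilon$.*

*Proof.* To each net in the proof of Theorem 3.2, append $\lceil\varepsilon'm\rceil$ generators whose first $m$ digits are uniformly random. The strength is at least $s$ unless a nonzero parity of the digits, of total depth at most $s$, vanishes on all generators.

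There are at most $2^s\binom{d+s}s$ such parities. This is at most $2^{\varepsilon'm/2}$ for $s=\lfloor cm\rfloor$ and small $c$. Each vanishes on the new generators with probability at most $2^{-\varepsilon'm}$. We check them all and resample if necessary.

Extend $\boldsymbol y$ by zeros. Since $\|\mathsf K\|=N^{\mathcal O(1)}$, taking $\xi$ to be a large power of $N$ in

$$\boldsymbol y^\top(\mathsf K+\xi\mathsf I)^{-1}\boldsymbol y=\frac{|\boldsymbol y|^2}\xi-\frac{\boldsymbol y^\top\mathsf K\boldsymbol y}{\xi^2}+\mathcal O\Big(\frac{\|\mathsf K\|^2|\boldsymbol y|^2}{\xi^3}\Big)$$

recovers $\boldsymbol y^\top\mathsf K\boldsymbol y$. With $\boldsymbol y$ proportional to $\mathsf D^{-1}(\boldsymbol 1_1\pm\boldsymbol 1_2)$, polarization gives $\theta F(\boldsymbol s)$. The number of points has grown only to $\mathcal O(N^{1+\varepsilon'})$, so Step 6 applies with a smaller $\varepsilon'$. ∎

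### 3.3. Lower Bound on Lattices

On a lattice the constraints come from the boundary. A tiny change of shift moves a point from $0$ to $1$, and a non-periodic kernel notices.

**Theorem 3.6.** *Assume SETH. If $q$ is positive and Hölder continuous on $[0,1]^2$ and $\rho(0,1)<1$, then $q$ is hard on lattices. In particular, if $\mathcal K$ is Hölder continuous and $\mathcal K(0,\cdot)\ne\mathcal K(1,\cdot)$, then $1+\eta\mathcal K$ is hard on lattices for some rational $\eta>0$.*

*Proof.* The second claim follows from the first. For small $\eta$ the kernel is positive, and $\rho(0,1)=1$ for only finitely many $\eta$, as in Theorem 3.3.

Let $\varphi=\log\rho$, with Hölder exponent $\gamma$, and put $J=-2\varphi(0,1)>0$. Take a formula of width $w$ on $2n$ variables with $M=n^{\mathcal O(1)}$ clauses.

*Step 1: encoding.* Put $\ell=\lceil2\log_2n\rceil$ and choose $\lceil n/\ell\rceil$ primes in $(2^\ell,2^{\ell+1})$. Their product $P$ is $2^{(1+o(1))n}$. An integer $0\le i<P$ encodes an assignment to $n$ variables through the lowest $\ell$ bits of each residue. Every assignment occurs, by the Chinese remainder theorem.

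Let $i$ encode the first half of the variables and $j$ the second. A clause then depends only on $(i,j)\bmod r$, for some divisor $r=n^{\mathcal O(1)}$ of $P$.

*Step 2: two windows of one lattice.* Put

$$b=\lceil\varepsilon'n\rceil,\quad m=\lceil\log_2P\rceil+2b,\quad N=2^m,\quad j_*=N2^{-b},\quad\delta=2^{2-b}.$$

Given $r$ and real $\sigma,\sigma'$, choose a dyadic $\Delta$ within $2^{-b}$ of $\sigma$ modulo one. Choose an integer $g$ within $2^b$ of $N/r$ such that $\Delta+g2^{-b}$ is within $2^{-b}$ of $\sigma'$ modulo one. Since $P|g/N-1/r|\le2^{-b}$, this lattice coordinate satisfies

$$x_i\approx i/r+\sigma,\qquad x_{j_*+j}\approx j/r+\sigma'\pmod1$$

for $0\le i,j<P$, with errors at most $\delta/2$.

*Step 3: clauses.* For $u\in\{1,\dots,r-1\}$ put $u^+=u^-=u/r$, and put $0^+=0$ and $0^-=1$. For signs $s,s'$ define $T^{ss'}(u,u')=\varphi(u^s,u'^{\,s'})$ on $\mathbb Z_r^2$. Then

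$$T^{++}+T^{--}-T^{+-}-T^{-+}=J\,\mathbf 1[u=u'=0]. \tag{3.2}$$

The coordinate with $\sigma=-a/r+s\delta$ and $\sigma'=-a'/r+s'\delta$ adds $T^{ss'}(i-a,j-a')+\mathcal O(\delta^\gamma)$ to $\log\mathsf C_{i,j_*+j}$.

For each $(a,a')\in\mathbb Z_r^2$ take two such coordinates. Use the signs $++$ and $--$ if the residues $(a,a')$ satisfy the clause, and $+-$ and $-+$ otherwise. By (3.2), the $2r^2$ coordinates add

$$\sum_{u,u'}(T^{+-}+T^{-+})(u,u')+J\,\mathbf 1[(i,j)\text{ satisfies the clause}]+\mathcal O(r^2\delta^\gamma).$$

The first term is a known constant. Repeat this $L$ times for each clause.

*Step 4: padding.* We cannot have $\rho(x,x+\frac12)=1$ for all $x\in[0,\frac12]$, since that would give $\rho(0,1)=1$. So $\rho(x,x+\frac12)\le\theta<1$ on some interval.

Add coordinates with $g=2^t$ for each $0\le t<m$, and with all shifts from a fixed, sufficiently fine dyadic grid. Repeat each $\mathcal O(m)$ times. Any two lattice points differ by $\frac12$ in one of the coordinates $g=2^t$, and some shift places the pair over that interval. So all off-diagonal entries of $\mathsf C$ are at most $1/(2N)$. The padding multiplies each entry by at least $2^{-\mathcal O(m^2)}$.

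*Step 5: decision.* Take $L$ to be a large multiple of $m^2$. Then $d=m^{\mathcal O(1)}$, and the errors in Step 3 total at most one for large $n$. Let $S=\sum_{i,j<P}\mathsf C_{i,j_*+j}$. For a known $\Theta\ge2^{-m^{\mathcal O(1)}}$:

- if the formula is satisfiable, then $S\ge\Theta\,2^{-\mathcal O(m^2)}$;
- otherwise, $S\le\Theta N^2e^{1-LJ}$.

Hence one product with $\mathsf C$, accurate to $m^{\mathcal O(1)}$ bits, decides satisfiability.

Finally, $\mathsf C=\frac12\sum_{t\ge0}(\mathsf I-\frac12\mathsf C^{-1})^t$ and $\|\mathsf I-\frac12\mathsf C^{-1}\|\le\frac23$. So this product takes $m^{\mathcal O(1)}$ solves with $\mathsf C$, and hence with $\mathsf K$. Since $N=2^{(1+2\varepsilon'+o(1))n}$, an $\mathcal O(N^{2-\varepsilon})$ solver contradicts SETH when $\varepsilon'$ is small enough. ∎

## 4. Proposed Fast Design

We now turn to the accuracy that DSI kernels can deliver. This section uses no complexity hypothesis.

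### 4.1. Design Points and Kernels

We identify points with their infinite digit sequences. For $\boldsymbol k\in\mathbb N_0^d$, the Walsh function $\mathrm{wal}_{\boldsymbol k}(\boldsymbol x)=\pm1$ is the parity of the digits of $\boldsymbol x$ selected by the binary digits of $\boldsymbol k$. These functions form an orthonormal basis of $L^2$. We consider DSI kernels

$$K(\boldsymbol x,\boldsymbol x')=\sum_{\boldsymbol k}\lambda_{\boldsymbol k}\,\mathrm{wal}_{\boldsymbol k}(\boldsymbol x\oplus\boldsymbol x'),\qquad\lambda_{\boldsymbol k}>0,\quad\sum_{\boldsymbol k}\lambda_{\boldsymbol k}<\infty. \tag{4.1}$$

Let $\mathcal V(\mathsf X)$ be the integral of the posterior variance for the design $\mathsf X$. Let $\mathcal E(s)$ be the sum of all but the $s$ largest $\lambda_{\boldsymbol k}$. This is the smallest integrated posterior variance attainable with any $s$ linear measurements, even ones chosen with knowledge of $K$ [24].

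**Definition 4.1 (Staggered design).** Fix $\delta\in(0,1)$ and $m\ge1$. Put $A=A_0/\delta$ for a large absolute constant $A_0$, and

$$r_i=A2^{i/2},\qquad a_i=\frac{r_i}{(i+2)^2},\qquad J_i=\lceil Ar_ia_i\rceil.$$

Let $I$ be the least integer $i\ge0$ with $a_i\ge2(m+i+2)$. Draw independent uniform generators $\boldsymbol g_0,\boldsymbol g_1,\dots$. Let $P_j$ be the unshifted net generated by the first $j$ of them, with $P_j=\{\boldsymbol0\}$ for $j\le0$. The design consists of $J_i$ independent uniform shifts of $P_{m-i}$, for each $i=0,\dots,I$.

The largest nets determine most of the important Walsh coefficients. The smaller nets, which have more shifts, separate the few that remain aliased.

**Theorem 4.2.** *The staggered design has $2^m\le N\le\mathcal O(\delta^{-3}2^m)$ points. For every dimension $d$ and every kernel (4.1):*

1. *$\mathsf K^{-1}\boldsymbol y$ and $|\mathsf K|$ can be computed exactly in $\mathcal O_\delta(N\log^5N+dN\log^3N)$ operations.*
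2. *With probability at least $1-\delta$,*
$$\mathcal V(\mathsf X)\le(1+\delta)\,\mathcal E\big(\lfloor\delta2^m/36\rfloor\big).$$

*The constants depend on neither $d$ nor $K$.*

### 4.2. Complexity and Error Analysis

The proof uses stages of decreasing size as in multilevel hashing [5], the exponential potential for linear hashing of Jaber, Kumar and Zuckerman [16], and the least squares argument of Cohen, Davenport and Leviatan [9]. To combine them, we let the base of the potential decrease from stage to stage.

*Proof of Theorem 4.2.* The choice of $I$ gives $2^I=\mathcal O(m^2\log^4(m+1))$. Therefore

$$N=\sum_{i\le I}J_i2^{\max(m-i,0)}=\mathcal O(A^32^m).$$

The design is a union of $T=\mathcal O(A^32^I)$ shifts of $P_{m-I}$. Its points are almost surely distinct, so $\mathsf K$ is nonsingular. Theorem 2.2 gives the first claim.

For the second, let $S$ index the $s=\lfloor\delta2^m/36\rfloor$ largest eigenvalues. The posterior mean minimizes the mean squared error, so it suffices to exhibit one good estimator.

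*Step 1: the estimator.* Two indices lie in the same *bucket* at level $j$ if their Walsh functions agree on $P_j$. The Walsh–Hadamard transform of the values of a function $e$ on $\boldsymbol\Delta\oplus P_j$ gives

$$\sum_{\boldsymbol k\in b}\widehat e(\boldsymbol k)\,\mathrm{wal}_{\boldsymbol k}(\boldsymbol\Delta)\qquad\text{for every bucket }b. \tag{4.2}$$

Start with the estimate zero and the unresolved set $U_0=S$. At stage $i$, let $e$ be $f$ minus the current estimate.

For each bucket $b$ at level $m-i$, form the $J_i\times|U_i\cap b|$ matrix $\Psi$. Its entries are the Walsh functions indexed by $U_i\cap b$, evaluated at the $J_i$ shifts of this stage. *Clear* the bucket if

$$1\le|U_i\cap b|\le r_i\qquad\text{and}\qquad\Psi^\top\Psi\succeq\tfrac12J_i\mathsf I.$$

To clear it, estimate these coefficients by least squares from the $J_i$ values (4.2), and remove them from the unresolved set. This defines $U_{i+1}$, which does not depend on $f$.

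*Step 2: accumulated error.* Let $E_i$ be the sum of $\widehat e(\boldsymbol k)^2$ over $\boldsymbol k\notin U_i$ before stage $i$, averaged over $f$. Then $E_0=\mathcal E(s)$, and $E_i$ is nondecreasing.

In a cleared bucket the coefficient error is $(\Psi^\top\Psi)^{-1}\Psi^\top\boldsymbol\nu$, where $\boldsymbol\nu$ is the part of (4.2) coming from $b\setminus U_i$. Its squared norm is at most $4J_i^{-2}|\Psi^\top\boldsymbol\nu|^2$. The shifts are fresh and independent, and Walsh functions are orthonormal. Averaging over the shifts therefore gives

$$\mathbb E|\Psi^\top\boldsymbol\nu|^2=J_i\,|U_i\cap b|\sum_{\boldsymbol k\in b\setminus U_i}\widehat e(\boldsymbol k)^2.$$

Summing over buckets, $\mathbb E\,E_{i+1}\le(1+4r_i/J_i)\,\mathbb E\,E_i$. Since $\sum_ir_i/J_i=\mathcal O(A^{-2})$, Markov's inequality applied to $E_{I+1}-E_0$ shows that

$$E_{I+1}\le(1+\delta)\mathcal E(s)$$

with probability at least $1-\delta/4$. If $U_{I+1}$ is empty, then $E_{I+1}$ is the mean squared error of the estimator. It remains to show that $U_{I+1}$ is empty with probability at least $1-3\delta/4$.

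*Step 3: merging buckets.* Take $M>m$ so large that the elements of $S$ lie in distinct buckets at level $M$, except with probability $\delta/4$. This is possible because two distinct indices share a bucket with probability $2^{-M}$.

The law of the first $M$ generators is unchanged by an independent uniform change of basis of $\mathbb F_2^M$. We may therefore reveal the nets from large to small, with each $P_{j-1}$ a uniformly random subgroup of index two in $P_j$. The $2^j$ buckets form the dual group of $P_j$. Passing to level $j-1$ merges each $b$ with $b+u$, for a uniform nonzero $u$.

For a set $U$ and a parameter $\theta>0$, define the potential

$$Z=\sum_bw_b,\qquad w_b=e^{\theta|U\cap b|}-1.$$

Merging increases $Z$ by $\frac12\sum_bw_bw_{b+u}\ge0$. The conditional mean of this increase is at most

$$\frac{Z^2}{2(2^j-1)}\le Z^22^{-j}. \tag{4.3}$$

For $j\le0$ there is one bucket and no merging.

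Take $U=S$ and $\theta=1$. At level $M$ the potential is at most $2s$. Stop the process when it first exceeds $4s$. By (4.3), its expected total increase down to level $m$ is at most $16s^22^{-m}$. So the potential $Z_0$ at level $m$ is at most $4s$, except with further probability $8s2^{-m}$.

*Step 4: clearing buckets.* Put $\theta_i=1/(i+1)$. Let $Z_i$ be the potential of $U_i$ at level $m-i$ with parameter $\theta_i$. Let $Y_i$ be the potential of $U_{i+1}$ at the same level with parameter $\theta_{i+1}$. Consider a bucket with $\ell=|U_i\cap b|\ge1$.

If $\ell>r_i$, then $(\theta_i-\theta_{i+1})\ell\ge a_i$. Hence

$$e^{\theta_{i+1}\ell}-1\le e^{-a_i}\big(e^{\theta_i\ell}-1\big).$$

If $\ell\le r_i$, the rows of $\Psi$ are independent, with squared norm $\ell$ and identity second moment. By the matrix Chernoff bound [26], the bucket fails to clear with probability at most

$$\ell e^{-J_i/(8\ell)}\le r_ie^{-Aa_i/8}\le e^{-a_i}.$$

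The last inequality holds for large $A_0$, because $a_i\ge cA(i+1)$ for an absolute $c>0$. Together, the two cases give

$$\mathbb E[Y_i\mid\text{past}]\le e^{-a_i}Z_i. \tag{4.4}$$

*Step 5: termination.* Put $z_0=4s$ and $z_{i+1}=e^{-a_i/2}z_i\le z_i/4$. Suppose $Z_i\le z_i$. By (4.4), we have $Y_i\le z_{i+1}/2$ except with probability $2e^{-a_i/2}$. Given this, (4.3) yields $Z_{i+1}\le z_{i+1}$ except with probability $z_{i+1}2^{i-m-1}$.

Summing over $i$ and including Step 3, the total failure probability is at most

$$\frac\delta4+9s2^{-m}+2\sum_ie^{-a_i/2}\le\frac{3\delta}4.$$

Outside this event,

$$Y_I\le2^me^{-a_I/2}\le e^{-(I+2)}<\theta_{I+1}.$$

A single unresolved index would give $Y_I\ge\theta_{I+1}$. Hence $U_{I+1}$ is empty. ∎

### 4.3. Extension to Matérn Priors

We finally consider a smooth non-periodic truth that is fitted with a discontinuous kernel. For $k=2^{b_1-1}+2^{b_2-1}+\cdots$ with $b_1>b_2>\cdots\ge1$, let $\mu_\beta(k)$ be the sum of the first $\beta$ positions $b_i$, or of all of them if there are fewer. Put $\mu_\beta(0)=0$ and

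$$\mathcal W_\beta(x,x')=\sum_{k\ge1}2^{-\mu_\beta(k)}\,\mathrm{wal}_k(x\oplus x').$$

These are the higher-order DSI kernels used in [25], which lists closed forms for $\beta=2,3,4$. An evaluation algorithm for general $\beta$ is given in [3].

Let $\mathcal M$ be a Matérn kernel of smoothness $\alpha-\frac12$ with $\alpha\in\mathbb N$. Its reproducing kernel Hilbert space is $H^\alpha[0,1]$. Dick [11] proved that $|\widehat f(k)|\le C_\alpha2^{-\mu_\alpha(k)}\|f\|_{H^\alpha}$ for the Walsh coefficients of $f\in H^\alpha[0,1]$. Since $2\mu_\alpha\ge\mu_{2\alpha}$, there is a constant $B$, depending only on $\mathcal M$, such that

$$\mathbb E\,\widehat f(k)^2\le B\,2^{-\mu_{2\alpha}(k)}\qquad\text{for }f\sim\mathrm{GP}(0,\mathcal M),\ k\ge0. \tag{4.5}$$

**Corollary 4.3.** *Let $f$ have covariance $K_0=\prod_j(1+\eta_j\mathcal M)$. Fit it with the DSI kernel $K=\prod_j(1+B\eta_j\mathcal W_{2\alpha})$ on the staggered design, after applying one further uniform shift to the whole design. With probability at least $1-\delta$, the squared $L^2$ error of the posterior mean, averaged over $f$ and that shift, satisfies the following bounds.*

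1. *For fixed $d$, it is $\mathcal O\big(N^{1-2\alpha}(\log N)^{2\alpha(d-1)}\big)$. No method using $N$ linear measurements has a better order.*
2. *If $\sum_{j\ge1}\eta_j^p<\infty$ with $1/(2\alpha)<p<1$, it is $\mathcal O(N^{1-1/p})$, with a constant independent of $d$.*

*Proof.* The posterior mean of a DSI kernel commutes with digital shifts. We may therefore shift $f$ instead of the design. The randomly shifted field has covariance

$$\sum_{\boldsymbol k}\mathbb E\,\widehat f(\boldsymbol k)^2\,\mathrm{wal}_{\boldsymbol k}(\boldsymbol x\oplus\boldsymbol x').$$

By (4.5), its coefficients are at most $\gamma\lambda_{\boldsymbol k}$, where $\gamma=\prod_j(1+B\eta_j)$. The mean squared error of a linear rule is monotone in the covariance, so it is at most $\gamma\mathcal V(\mathsf X)$. By Theorem 4.2, it remains to bound $\mathcal E(s)$.

We count the $k$ with $\mu_\beta(k)\le L$. At most $(L+1)^{\beta-1}$ of them have fewer than $\beta$ nonzero digits. For the others, $b=b_\beta\le L/\beta$. There are $2^{b-1}$ choices for the lower digits and at most $(L-\beta b+1)^{\beta-1}$ for the higher ones. Summing over $b$ gives $\mathcal O(2^{L/\beta})$ in total.

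Thus the $n$-th eigenvalue of $\mathcal W_{2\alpha}$ is $\mathcal O(n^{-2\alpha})$, while that of $\mathcal M$ has exact order $n^{-2\alpha}$. The $d$-fold products of such a sequence have tail sums of order $s^{1-2\alpha}(\log s)^{2\alpha(d-1)}$ [24]. This gives both the upper and the lower bound in the first claim.

For the second claim, use $\mathcal E(s)\le(s+1)^{1-1/p}\big(\sum_{\boldsymbol k}\lambda_{\boldsymbol k}^p\big)^{1/p}$. We have $\sum_{\boldsymbol k}\lambda_{\boldsymbol k}^p\le\prod_j(1+C\eta_j^p)$. Both this product and $\gamma$ are bounded independently of $d$. ∎

The change of design is essential here. On a single net with $d\ge2$, the pigeonhole argument of [7] gives two distinct indices $(k,0,\dots,0)$ and $(0,l,0,\dots,0)$ in the same bucket, with $k,l\le2\sqrt N$. Both have eigenvalues at least $cN^{-\alpha}$, so $\mathcal V(\mathsf X)\ge cN^{-\alpha}$. For the order-four kernel of [25], the staggered design improves the integrated posterior variance from at best $N^{-2}$ to $N^{-3}$, up to logarithms.

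## 5. Conclusions and Future Work

Under SETH, the product kernels (2.2) that are fast on all base-2 digital nets are the DSI kernels and one degenerate family. The Hölder continuous ones that are fast on all lattices must be periodic. A kernel-independent pattern of shifts makes exact fast inference with DSI kernels as accurate as optimal linear measurements, up to constant oversampling. In fixed dimension it also attains the optimal error order for product Matérn priors of half-integer smoothness.

The lower bounds concern worst-case generators, growing dimension and high accuracy. They do not exclude faster algorithms for one particular sequence, such as that of Sobol', or for fixed dimension. On lattices, periodic kernels that are not shift-invariant remain unclassified. Theorem 4.2 holds for each kernel fixed in advance, so it does not cover hyperparameters estimated from the same data. Its constants are conservative, and we have not tested the design numerically.
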